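# Stochastic momentum with vanishing friction: fluctuations, resonances, and non-Gaussian limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barakat, Bianchi, Hachem and Schechtman left open the fluctuations of the Stochastic Nesterov Accelerated Gradient algorithm (S-NAG). We determine them near a nondegenerate local minimum of a smooth function, for the friction $\alpha/t$ and the steps $\gamma n^{-a}$ with $1/2<a<(\alpha+1)/(\alpha+2)$. The noise is assumed to have moments of all orders and a Lipschitz, nondegenerate covariance. The linearization principle of stochastic approximation is false for this algorithm. Conditionally on convergence, the rescaled iterate is close in law to a nonlinear diffusion, driven by the Birkhoff normal form of the energy up to the degree $K=\lfloor 2a/(2a-1)\rfloor$. A limit law always exists when $a\ge 2/3$. The Central Limit Theorem holds for all problems with a given Hessian if and only if the square roots of its eigenvalues satisfy no integer relation of order between $3$ and $K$. If there is such a relation, some smooth strongly convex problem with bounded additive noise has a non-Gaussian limit. For almost all values of the third and fourth derivatives and of the noise covariance, only the orders $3$ and $4$ matter. Other power-law schedules with vanishing friction are also covered.

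## 1 Introduction

Let $F(x)=\mathbb E_\xi f(x,\xi)$ be a function on $\mathbb R^d$, not necessarily convex, to be minimized from the gradients $\nabla f(\cdot,\xi_n)$ of an i.i.d. sample. Once an algorithm converges to a nondegenerate local minimum $x_\star$, one wants the law of its error. The classical answer is a linearization principle: the rescaled error is asymptotically Gaussian, with the covariance that it would have if $F$ were quadratic. This holds for the stochastic gradient descent [7, 14], the heavy ball [9], Adam [2], and the general algorithm of Barakat, Bianchi, Hachem and Schechtman [3].

In the momentum results just cited, the friction has a positive limit. Nesterov's friction $\alpha/t$ does not, and the fluctuations of S-NAG are left open in [3, Sec. 3.3]. The limiting ODE is Hamiltonian. The iterates turn around $x_\star$ many times while the friction acts, so that small nonlinear terms have time to accumulate.

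We first describe the fluctuations for an arbitrary smooth $F$. Take $\gamma_n=\gamma n^{-a}$ with $1/2<a<(\alpha+1)/(\alpha+2)$, and a noise with all moments and a Lipschitz, nondegenerate covariance. The error is of exact order $n^{1/2-a}$. At this scale, its law is asymptotically that of a diffusion whose drift contains the resonant Taylor terms of degree at most $K=\lfloor 2a/(2a-1)\rfloor$. The coefficients of this drift may tend to infinity, and no integrability or ergodicity of its flow is assumed.

We then decide when the Central Limit Theorem (CLT) holds. Let $\omega_1^2,\dots,\omega_d^2$ be the eigenvalues of the Hessian. The CLT holds for every problem with this Hessian if and only if

$$
\ell_1\omega_1+\dots+\ell_d\omega_d\neq0\qquad\text{for all }\ell\in\mathbb Z^d\text{ with }3\le|\ell|_1\le K .
$$

Thus there are infinitely many thresholds, $a=\frac34,\frac23,\frac58,\frac35,\dots$ The CLT holds for almost every Hessian. When the Hessian is the identity and $d\geq2$, it fails for almost every problem as soon as $a\le2/3$.

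The main difficulty is that a large nonlinear drift defeats estimates based on Gronwall's lemma. Energy estimates for densities are insensitive to such a drift. However, the iterates need not have a density, and the noise acts on only half of the coordinates. We remove both obstacles by convolving the law of the iterate with a small Gaussian whose covariance solves a commutator equation. The resulting density satisfies a uniformly parabolic equation up to a small error.

**Paper organization.** Section 2 introduces the effective diffusion and its limit law. Section 3 gives the criteria for the CLT. Their proofs are in Sections 4 and 5 respectively.

**Notations.** The Euclidean norm is $|\cdot|$, and $|\ell|_1=\sum_j|\ell_j|$. The componentwise product is $\odot$. We write $\|\cdot\|_p$ for the norm of $L^p(\mathbb R^{2d})$, and $H^1$ for the Sobolev space. The Jacobian matrix of a map $\Psi$ is $\nabla\Psi$. A sequence is *negligible* if it is $O(n^{-j})$ for every $j$. The constant $C$ may change from line to line.

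## 2 Fluctuations of the Iterates

### 2.1 The algorithm

From a deterministic initial point, consider

$$
m_{n+1}=(1-\rho_{n+1})m_n+\gamma_{n+1}\nabla f(x_n,\xi_{n+1}),\qquad x_{n+1}=x_n-\gamma_{n+1}m_{n+1}. \tag{2.1}
$$

**Assumption 2.1.** For some $\gamma,\rho,\varsigma>0$,

$$
\gamma_n=\gamma n^{-a}(1+O(n^{-\varsigma})),\qquad \rho_n=\rho n^{-b}(1+O(n^{-\varsigma})),
$$

where $0<a<b\le1$ and $b<2a$. Moreover, $c:=\rho-(2a-1)\mathbf 1_{b=1}$ is positive.

S-NAG [3, Alg. 2] corresponds to $\rho_{n+1}=\alpha\gamma_{n+1}/\tau_n$, where $\tau_n=\sum_{j\le n}\gamma_j$. Then $b=1$ and $\rho=\alpha(1-a)$, and the assumption reads $1/2<a<(\alpha+1)/(\alpha+2)$. A friction $\alpha t^{-\nu}$ with $0<\nu<1$ gives $b=a+\nu(1-a)$.

Define

$$
\varepsilon_n=\gamma n^{b/2-a},\qquad h_n=n^{-b},\qquad s_n=\sum_{j<n}h_j,\qquad \kappa=\frac{2a}{2a-b}>2,\qquad K=\lfloor\kappa\rfloor .
$$

**Assumption 2.2.** The point $x_\star$ is critical for $F$, and the following holds on a neighborhood of $x_\star$.

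i) $F$ is of class $\mathcal C^{K+1}$, and $H=\nabla^2F(x_\star)$ is positive definite.

ii) The noise $\nabla f(x,\xi)-\nabla F(x)$ is centered, and each of its moments is bounded in $x$.

iii) Its covariance $\Sigma(x)$ is Lipschitz in $x$. With $\Sigma=\Sigma(x_\star)$, the matrix $\bar\Sigma=\sum_P P\Sigma P$ is positive definite, where $P$ runs over the orthogonal projectors on the eigenspaces of $H$.

The last condition holds if $\Sigma$ is positive definite. When $H$ has simple eigenvalues, it also allows a noise of rank one.

### 2.2 The normal form

Set $\Omega=H^{1/2}$, $z=\Omega(x-x_\star)$ and $y=(m,z)\in\mathbb R^{2d}$. Let $y_n$ be the iterate in these coordinates. Define

$$
\mathcal E(y)=\tfrac12|m|^2+F(x)-F(x_\star),\quad J=\begin{bmatrix}0&\Omega\\-\Omega&0\end{bmatrix},\quad X_G=J\nabla G,\quad \{u,G\}=\langle\nabla u,X_G\rangle .
$$

Every field $X_G$ is divergence free. Without friction and noise, (2.1) discretizes $\dot y=X_{\mathcal E}(y)$.

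The quadratic part of $\mathcal E$ is $Z_2=|y|^2/2$, whose flow is the group of rotations $e^{tJ}$. "Rotation invariant" always refers to this group. For a polynomial $P$, let $\operatorname{av}(P)$ be the long-time average of $P\circ e^{tJ}$.

Birkhoff's theorem [1] provides a smooth local diffeomorphism $\Psi(y)=y+O(|y|^2)$ and homogeneous polynomials $Z_k$ of degree $k$ such that

$$
\nabla\Psi(y)X_{\mathcal E}(y)=\sum_{k=2}^KX_{Z_k}(\Psi(y))+O(|y|^K),\qquad \{Z_k,Z_2\}=0 . \tag{2.2}
$$

We use the usual construction, applied to the Taylor polynomial of $\mathcal E$. For $k=3,\dots,K$ in turn, let $P_k$ be the current term of degree $k$ and set $Z_k=\operatorname{av}(P_k)$. Then compose with the time-one flow of $X_\chi$, where $\chi$ is homogeneous, $\{Z_2,\chi\}=Z_k-P_k$ and $\operatorname{av}(\chi)=0$.

Let $F_k$ be the Taylor term of degree $k$ of $F$. The construction gives two facts.

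- $Z_3=\operatorname{av}(F_3)$, and $Z_4-\operatorname{av}(F_4)$ is a homogeneous quadratic function of $F_3$.
- If $F_3=\dots=F_{k-1}=0$, then $Z_j=\operatorname{av}(F_j)$ for $3\le j<2k-2$.

### 2.3 The effective diffusion

For $s\in[s_n,s_{n+1})$, set

$$
\Lambda_k(s)=\frac{\gamma_{n+1}\varepsilon_n^{k-2}}{h_n}\sim\gamma^{k-1}n^{(a-b/2)(\kappa-k)} . \tag{2.3}
$$

This coefficient compares the term of degree $k$ with the friction. It tends to zero exactly when $k>K$. Let

$$
\Gamma=\frac1{2c}\begin{bmatrix}\bar\Sigma&0\\0&\bar\Sigma\end{bmatrix},\qquad Q(y)=\tfrac12\langle y,\Gamma^{-1}y\rangle,
$$

and let $g\propto e^{-Q}$ be the density of $\mathcal N(0,\Gamma)$. With $W$ a standard Brownian motion, the *effective diffusion* is

$$
dU_s=\Big(\sum_{k=3}^K\Lambda_k(s)X_{Z_k}(U_s)-\frac c2U_s\Big)ds+(c\Gamma)^{1/2}dW_s,\qquad U_0\sim\mathcal N(0,\Gamma). \tag{2.4}
$$

**Theorem 2.3.** *Let Assumptions 2.1 and 2.2 hold, and assume that $\mathbb P(y_n\to0)>0$. For every bounded Lipschitz function $\psi$,*

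$$
\mathbb E\big[\psi(y_n/\varepsilon_n)\,\big|\,y_n\to0\big]-\mathbb E\,\psi(U_{s_n})\longrightarrow0 .
$$

*Moreover, $\mathbb E|U_s|^2=\operatorname{tr}\Sigma/c$ for all $s$, and the densities of the $U_s$ are bounded in $L^2$.*

In particular, $y_n/\varepsilon_n$ is conditionally tight and all its limit laws have densities. The rate $\varepsilon_n$ is therefore exact.

### 2.4 The limit law

Suppose that at most one of the polynomials $Z_k$ with $3\le k<\kappa$ is nonzero. Call it $Z$, with $Z=0$ if there is none. This supposition holds for every $F$ when $\kappa\le4$, which for S-NAG means $a\ge2/3$. Set $Z'=\gamma^{K-1}Z_K$ if $\kappa=K$, and $Z'=0$ otherwise. Let

$$
\mathcal V=\{u\in H^1:\{u,Z\}=0\}.
$$

**Theorem 2.4.** *Make this supposition and the assumptions of Th. 2.3. There is a unique probability density $\pi\in\mathcal V$ with a finite second moment such that*

$$
\int\Big\langle\frac c2(\Gamma\nabla\pi+y\pi)-\pi X_{Z'},\nabla\varphi\Big\rangle=0\quad\text{for all compactly supported }\varphi\in\mathcal V. \tag{2.5}
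$$

*Given $\{y_n\to0\}$, the vector $y_n/\varepsilon_n$ converges in law to $\pi$. Furthermore,*

$$
\int 2c\,\langle z,\bar\Sigma^{-1}z\rangle\,\pi\ \ge\ d,\qquad\text{with equality if and only if }\pi=g . \tag{2.6}
$$

**Remark 2.5.** The quadratic form in (2.6) involves only the position. Linearization predicts that it has a $\chi^2_d$ law. Hence any departure of $\pi$ from $g$ is already visible in the limiting covariance of $x_n$.

**Remark 2.6.** Two cases are not settled here. We do not treat $c\le0$. When several nonzero terms of (2.4) have diverging coefficients, Th. 2.3 applies, but we prove the existence of a limit only in the cases given by Th. 3.1.

### 2.5 Related works

Kuksin and Maiocchi [11] and Huang and Kuksin [10] derive effective equations with a resonant nonlinearity for stochastic differential equations. There, the nonlinearity and the damping have the same size, which corresponds to $Z=0$ in Th. 2.4. Averaging along a fast nonlinear Hamiltonian flow is classical when its first integrals are known [8].

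Berestycki, Hamel and Nadirashvili [4] identified the role of $H^1$ first integrals for large incompressible drifts; see also Constantin, Kiselev, Ryzhik and Zlatoš [5]. Our parabolic estimates use Nash's inequality and a variant of his logarithmic functional [13]. Our smoothing errors are commutators of the kind studied by DiPerna and Lions [6]. Th. 2.3 brings these tools to a discrete algorithm, with a possibly atomic noise and any number of fast scales.

## 3 Central Limit Theorem

Linearization predicts that, given $\{y_n\to0\}$,

$$
\frac1{\varepsilon_n}\begin{bmatrix}m_n\\x_n-x_\star\end{bmatrix}\Rightarrow\mathcal N\left(0,\ \frac1{2c}\begin{bmatrix}\bar\Sigma&0\\0&H^{-1}\bar\Sigma\end{bmatrix}\right), \tag{CLT}
$$

or equivalently that $y_n/\varepsilon_n\Rightarrow\mathcal N(0,\Gamma)$.

The matrices $H$ and $\bar\Sigma$ commute. Choose an orthonormal basis in which $H=\operatorname{diag}(\omega_j^2)$ with $\omega_j>0$, and $\bar\Sigma=2c\operatorname{diag}(\theta_j)$. The energy of the mode $j$ is $I_j=(m_j^2+z_j^2)/2$, so that $Q=\sum_jI_j/\theta_j$.

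A *resonance* is a nonzero $\ell\in\mathbb Z^d$ such that $\langle\ell,\omega\rangle=0$. Its *order* is $|\ell|_1$. A multiple eigenvalue gives resonances of every even order.

### 3.1 Criteria for a given problem

**Theorem 3.1.** *Make the assumptions of Th. 2.3.*

*i) If $\{Q,Z_k\}=0$ for $3\le k\le K$, then (CLT) holds.*

*ii) If $Z_k$ is the first nonzero polynomial among $Z_3,\dots,Z_K$ and $\{Q,Z_k\}\ne0$, then (CLT) fails.*

*iii) Let $K\geq4$, and suppose that there is no resonance of order at most $4$, so that $Z_4$ is a quadratic form in $I=(I_1,\dots,I_d)$. If this form is nondegenerate and $Z_4(\omega\odot\ell)\neq0$ for every resonance $\ell$, then (CLT) holds.*

We record two consequences.

- If $\bar\Sigma$ is a multiple of the identity, then (CLT) holds whatever $F$ is.
- For S-NAG, (CLT) always holds when $a>3/4$. When $a\le3/4$, it fails if there are indices $i,j,k$, possibly with $i=j$, such that
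$$
\omega_i+\omega_j=\omega_k,\qquad\partial_i\partial_j\partial_kF(x_\star)\ne0,\qquad\frac{\omega_i}{\theta_i}+\frac{\omega_j}{\theta_j}\ne\frac{\omega_k}{\theta_k}.
$$
By (5.1) below, this says that $\{Q,Z_3\}\neq0$. For $2/3<a\le3/4$, it is the only way to fail. The third condition follows from the first when $\Sigma=H$, as in well-specified likelihood estimation.

### 3.2 Classification of the Hessians

Fix the steps and a positive definite matrix $H$. A *problem* is an instance of the assumptions of Th. 2.3 with these steps and this Hessian.

**Theorem 3.2.** *Let Assumption 2.1 hold.*

*i) If there is no resonance with $3\le|\ell|_1\le K$, then (CLT) holds for every problem.*

*ii) Otherwise, there is a problem for which $y_n\to0$ almost surely and $y_n/\varepsilon_n$ converges to a non-Gaussian law. Its noise is bounded and additive, and $F$ is $\mathcal C^\infty$ and strongly convex with a bounded Hessian. For this problem, (CLT) also fails for $x_n$ alone.*

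*iii) Let $K\ge3$. Outside a Lebesgue null set of values of $(\nabla^3F(x_\star),\nabla^4F(x_\star),\Sigma)$, a problem satisfies (CLT) if and only if there is no resonance with $3\le|\ell|_1\le\min(K,4)$.*

### 3.3 Related works

The CLTs in [2, 3] need a positive limiting friction, which makes the linearized drift Hurwitz. Gadat, Panloup and Saadane [9] study a vanishing friction, but prove their CLT for a constant one. Li, Xiao and Yang [12] obtain Gaussian limits for momentum methods, including some schedules with vanishing damping. Other limit theorems for Nesterov's method concern small-step diffusion approximations [15] or averaged iterates with a fixed step [16]. We know of no earlier resonance criterion for such an algorithm.

## 4 Proofs for Section 2

### 4.1 Preliminaries

Set $D=c\Gamma/2$, $|v|_D^2=\langle v,Dv\rangle$, and

$$
L\varphi=\operatorname{div}(D\nabla\varphi)-\tfrac c2\langle y,\nabla\varphi\rangle,\qquad L^*u=\operatorname{div}(D\nabla u+\tfrac c2yu).
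$$

Note that $L^*g=0$. Let $G(s)$ be a polynomial, piecewise constant in $s$, with $\{G,Z_2\}=0$. We study

$$
\partial_su=L^*u-\{u,G(s)\}. \tag{4.1}
$$

All the constants in this subsection are independent of $G$.

The field $X_G$ is tangent to the spheres centered at $0$. By Itô's formula for the powers of $|y|^2$, the diffusion with generator $L+\{\cdot,G\}$ does not explode, and its moments are bounded uniformly in time in terms of the initial ones.

A *density solution* is the density of this diffusion, started from a smooth nonnegative $L^2$ function with finite moments and mass at most one. By local parabolic regularity, it is smooth on each time interval where $G$ is constant.

Let $u$ be a linear combination of density solutions. Let $\chi\in\mathcal C_c^\infty$ be radial, and let $\phi\in\mathcal C^2(\mathbb R)$ satisfy $\phi(0)=\phi'(0)=0$, with $\phi''$ bounded. Since $\int\chi\{\phi(u),G\}=0$,

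$$
\frac d{ds}\int\chi\phi(u)=-\int\chi\phi''(u)|\nabla u|_D^2+\int\phi(u)L\chi+cd\int\chi\,\big(u\phi'(u)-\phi(u)\big). \tag{4.2}
$$

If $\chi=1$ near $0$, then $L[\chi(\cdot/R)]$ is bounded and tends pointwise to zero as $R\to\infty$. This lets us remove the cutoff in the time-integrated identity when $\phi(u)$ and $u\phi'(u)$ are integrable.

On an interval $[s_0,s_0+T]$, write $[u]^2=\sup_s\|u\|_2^2+\int\|u\|_{H^1}^2ds$.

**Lemma 4.1.** *i) A density solution $q$ satisfies $[q]\le C_T\|q(s_0)\|_2$. Moreover, $\|q(s)\|_2\le C_0$ for all $s\ge s_0+1$, where $C_0$ does not depend on $q(s_0)$.*

*ii) Let $[u]<\infty$. Suppose that $u$ has finitely many jumps in time, whose $L^2$ norms sum to $\mathcal J$. Suppose that between the jumps it solves (4.1) with the additional source $\operatorname{div}e+e'$. Then*

$$
[u]^2\le C_T\Big(\|u(s_0)\|_2^2+\mathcal J^2+\int(\|e\|_2^2+\|e'\|_2^2)\,ds\Big).
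$$

*Proof.* i) Use (4.2) with $\phi(u)=M^2(\sqrt{1+u^2/M^2}-1)$. This function grows linearly and satisfies $u\phi'\le2\phi$. Remove the cutoff, apply Gronwall's lemma and let $M\to\infty$. This gives the first bound.

We may now take $\phi(u)=u^2$. Nash's inequality $\|q\|_2^{2+2/d}\le C\|\nabla q\|_2^2\|q\|_1^{2/d}$ yields

$$
\frac d{ds}\|q\|_2^2\le-C^{-1}\|q\|_2^{2+2/d}+cd\|q\|_2^2,
$$

which gives the second bound.

ii) Test the equation with $\chi u$ and remove the radial cutoff. Between the jumps,

$$
\frac d{ds}\|u\|_2^2+C^{-1}\|\nabla u\|_2^2\le C(\|u\|_2^2+\|e\|_2^2+\|e'\|_2^2).
$$

The jumps add at most $2\mathcal J\sup_s\|u\|_2$. Conclude by the inequalities of Gronwall and Young. ∎

The next lemma shows that the initial condition is forgotten uniformly in $G$.

**Lemma 4.2.** *For all $M,\delta>0$ there is $T$ with the following property. Suppose that, on $[s_0,s_0+T]$, the function $u$ satisfies $[u]<\infty$, the identities (4.2), and*

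$$
\int u=0,\qquad\|u\|_2+\int(1+|y|^2)|u|\le M .
$$

*Then $\|u(s_0+T)\|_1\le\delta$.*

*Proof.* Take $\phi(u)=\sqrt{\tau^2+u^2}-\tau$, for which $0\le u\phi'-\phi\le\tau$, and let $\tau\to0$. For $\chi\ge0$, we obtain

$$
\frac d{ds}\int\chi|u|\le\int|u|L\chi .
$$

This extends to $\chi=1$ and to $\chi=1-\chi_0$, where $\chi_0=e^{-|y|^2/2}$. In particular, $\|u\|_1$ is non-increasing.

Now fix $\tau\in(0,1)$ and set

$$
w=\operatorname{sign}(u)\log(1+|u|/\tau),\qquad\phi(u)=|u|/\tau-|w|,\qquad\Phi=\int\chi_0\phi(u)+\frac1\tau\int(1-\chi_0)|u| .
$$

Then $0\le\Phi\le M/\tau$ and $\phi''(u)=(\tau+|u|)^{-2}$. Also, $u\phi'-\phi\le|w|\le\log(1/\tau)+|u|$. In the derivative of $\Phi$, the terms $\tau^{-1}\int|u|L\chi_0$ cancel. Hence

$$
\Phi'\le-\int\chi_0|\nabla w|_D^2+\int|w|\,(cd\chi_0-L\chi_0)\le-\int\chi_0|\nabla w|_D^2+C\big(\log(1/\tau)+M\big).
$$

Suppose that $\|u\|_1>\delta$. The positive and negative parts of $u$ then have mass at least $\delta/2$ each. By the moment and $L^2$ bounds, there is $\delta'=\delta'(M,\delta)>0$ such that both $\{u>\delta'\}$ and $\{u<-\delta'\}$ have measure at least $\delta'$ for $\chi_0\,dy$. The Gaussian Poincaré inequality gives

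$$
\int\chi_0|\nabla w|_D^2\ge C^{-1}\delta'\log^2(1+\delta'/\tau).
$$

Choose $\tau=\tau(M,\delta)$ so small that $\Phi'\le-1$ whenever $\|u\|_1>\delta$. Then $T=1+M/\tau$ has the required property. ∎

We will often use that, under a bound on $\int|y|^2|u|$, a small $L^2$ norm implies a small $L^1$ norm.

### 4.2 Proof of Th. 2.3

Let $\mu_s$ be the density of $U_s$. It is bounded in $L^2$ by Lem. 4.1, and Itô's formula gives $\mathbb E|U_s|^2=\operatorname{tr}\Gamma=\operatorname{tr}\Sigma/c$.

Eq. (2.4) and its initial law are rotation invariant, so $\{\mu_s,Z_2\}=0$. Thus $\mu$ solves (4.1) with

$$
G(s)=\sum_{k=2}^K\Lambda_k(s)Z_k, \tag{4.3}
$$

whether or not the term $k=2$ is included. We include it in this subsection.

**(a) Localization.** Let $\mathbb E_n$ be the conditional expectation given $\xi_1,\dots,\xi_n$, and let $\eta_{n+1}=\nabla f(x_n,\xi_{n+1})-\nabla F(x_n)$. Set $\lambda_n=\gamma n^{b-a}$, which tends to infinity. We have

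$$
\lambda_n\sqrt{h_n}=\varepsilon_n,\qquad\gamma_n\sim\varepsilon_n\sqrt{h_n},\qquad\varepsilon_n^2/\varepsilon_{n+1}^2=1+(\rho-c+o(1))h_n .
$$

With $\Pi(m,z)=(m,0)$ and $y_n$ near $0$, the algorithm reads

$$
y_{n+1}-y_n=\gamma_{n+1}X_{\mathcal E}(y_n)-\rho_{n+1}\Pi y_n+\gamma_{n+1}(\eta_{n+1},0)+O\big(\gamma_n^2(|y_n|+|\eta_{n+1}|)\big). \tag{4.4}
$$

The following matrix will spread the friction over all the coordinates:

$$
B=-\frac\rho4\begin{bmatrix}0&\Omega^{-1}\\\Omega^{-1}&0\end{bmatrix},\qquad 2BJ=BJ-JB=\rho\big(\Pi-\tfrac12\mathrm{Id}\big). \tag{4.5}
$$

**Lemma 4.3.** *There is $r>0$ such that, for all $N$ and $j$,*

$$
\sup_{n>N}\mathbb E\big[|y_n/\varepsilon_n|^{j}\,\mathbf 1_{\{|y_i|\le r\text{ for }N\le i<n\}}\big]<\infty .
$$

*If the noise is bounded and $\sup_{\mathbb R^d}\|\nabla^2F-H\|$ is small enough, one can take $r=\infty$, and $y_n\to0$ almost surely.*

*Proof.* Fix a small $\delta$. In the definition of $\mathcal E$, modify $F$ outside a small ball so that $\|\nabla^2F-H\|\le\delta$ everywhere. Take $r$ so that $\{|y|\le r\}$ lies in the unmodified region. Set

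$$
V_n=\mathcal E(y_n)+\lambda_n^{-1}\langle y_n,By_n\rangle=\tfrac12(1+O(\delta)+o(1))|y_n|^2 .
$$

We use Taylor's formula, (4.4), (4.5), the identity $\{\mathcal E,\mathcal E\}=0$, and $\gamma_n^2=o(h_n)$. When $|y_n|\le r$, they give

$$
V_{n+1}=V_n-\frac\rho2h_n|y_n|^2+\gamma_{n+1}\langle u_n,\eta_{n+1}\rangle+O\big((\delta+o(1))h_n|y_n|^2+\gamma_n^2|\eta_{n+1}|^2\big),
$$

where $u_n=O(|y_n|)$ is a function of $y_n$.

Let $\tilde V_n=V_n/\varepsilon_n^2$. For small $\delta$ and large $n$, we obtain $0\le\tilde V_{n+1}\le(1-ch_n/2)\tilde V_n+\beta_{n+1}$, where

$$
\mathbb E_n\beta_{n+1}\le Ch_n,\qquad\mathbb E_n|\beta_{n+1}|^j\le C_j\big(h_n(1+\tilde V_n)\big)^{j/2}.
$$

Expanding the $j$-th power, for an integer $j\geq 2$, gives

$$
\mathbb E_n\tilde V_{n+1}^j\le(1-ch_n/2)\tilde V_n^j+C_jh_n(1+\tilde V_n)^{j-1}\le(1-ch_n/4)\tilde V_n^j+C_j'h_n .
$$

The moment bound follows by induction. In the global case, no modification or stopping is needed, and the Borel–Cantelli lemma gives the convergence. ∎

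Let $\delta_n=n^{-\varsigma}$. Decrease $\varsigma$ so that $\delta_n$ dominates $\varepsilon_n$, $\lambda_n^{-1}$, $\lambda_n\varepsilon_n^{K-1}$ and $n^{-1}$, as well as $n^{b-1}$ if $b<1$. The third requirement can be met because $K+1>\kappa$.

Let $R_n=n^\vartheta$. We write $u\prec v$ if $|u|\le CR_n^{C'}v$, where $C$ is deterministic and $C'$ depends only on $K$. Finitely many such bounds occur. We fix $\vartheta>0$ so small that each of the bounds $\prec\delta_n$ tends to zero.

For a large $N$ and $n\ge N$, define

$$
A_n=\{|y_i|\le R_i\varepsilon_i\text{ for }N\le i\le n\}\cap\{|\eta_{i+1}|\le R_i\text{ for }N\le i<n\},\qquad A_\infty=\bigcap_nA_n .
$$

By Lem. 4.3 and Assumption 2.2-ii), $\mathbb P(A_n\setminus A_{n+1})$ is negligible. By the same bounds and the Borel–Cantelli lemma, $A_\infty$ increases to $\{y_n\to0\}$, up to a null set, as $N\to\infty$. We may therefore fix $N$ and work on $A_\infty$.

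**(b) The recursion in normal coordinates.** Set

$$
M_n=\mathrm{Id}+\lambda_n^{-1}B,\qquad Y_n=\varepsilon_n^{-1}M_n\Psi(y_n),\qquad v_n(y)=X_{G(s_n)}(y)-\tfrac c2y,\qquad S=\begin{bmatrix}\Sigma&0\\0&0\end{bmatrix}.
$$

On $A_n$ we have $Y_n-y_n/\varepsilon_n\prec\delta_n$. Let $\hat Y_{n+1}$ be the value of $Y_{n+1}$ computed with the truncated noise $\hat\eta=\eta_{n+1}\mathbf 1_{|\eta_{n+1}|\le R_n}$. It equals $Y_{n+1}$ on $A_{n+1}$.

**Lemma 4.4.** *On $A_n$,*

$$
\hat Y_{n+1}=Y_n+h_n\big(v_n(Y_n)+r_{n+1}\big)+\sqrt{h_n}\,\Delta_{n+1},
$$

*where $r_{n+1}\prec\delta_n$, $\Delta_{n+1}\prec1$ and $\mathbb E_n\Delta_{n+1}=0$. Up to a uniformly negligible term, the conditional covariance of $\Delta_{n+1}$ is $S+\Theta_n(Y_n)$. Here $\Theta_n$ is a deterministic function on $\mathbb R^{2d}$ whose supremum and Lipschitz constant are $\prec\delta_n$.*

*Proof.* Apply Taylor's formula for $\Psi$ to (4.4), with the truncated noise. The second-order term and the remainder in (4.4) contribute $\prec\gamma_n^2/\varepsilon_n\prec h_n\delta_n$. Define

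$$
\Delta_{n+1}=\frac{\gamma_{n+1}}{\varepsilon_{n+1}\sqrt{h_n}}M_{n+1}\nabla\Psi(y_n)\,(\hat\eta-\mathbb E_n\hat\eta,\,0).
$$

The truncation changes the mean and the covariance negligibly. Both $\Sigma(x_n)$ and $\nabla\Psi(y_n)$ are $O(\varepsilon_n)$-Lipschitz functions of $Y_n$. This gives $\Theta_n$ on the range of $Y_n$, and we extend it entrywise with the same bounds.

By (2.2), the remaining terms, divided by $h_n$, are

$$
\frac{\rho-c}2Y_n-\rho\Pi Y_n+\sum_{k=2}^K\Lambda_k(s_n)M_nX_{Z_k}(M_n^{-1}Y_n),
$$

up to an error $\prec\delta_n$. The first term comes from the variation of $\varepsilon_n$. The remainder in (2.2) contributes $\prec\lambda_n\varepsilon_n^{K-1}$.

For $k\ge3$, removing $M_n$ costs $\prec\Lambda_k/\lambda_n\prec\varepsilon_n$. For $k=2$, it produces $(BJ-JB)Y_n$, up to an error $\prec\delta_n$. By (4.5), the linear terms other than $\Lambda_2JY_n$ add up to $-\frac c2Y_n$. ∎

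**(c) The smoothed law.** The map $\mathsf C\mapsto J\mathsf C-\mathsf CJ$ is skew-adjoint on the symmetric matrices. The projection of $S$ on its kernel is the time average of $e^{tJ}Se^{-tJ}$, which equals $\frac12\operatorname{diag}(\bar\Sigma,\bar\Sigma)=2D$. Hence there is a symmetric matrix $\mathsf C$ such that

$$
J\mathsf C-\mathsf CJ=S-2D . \tag{4.6}
$$

By adding a multiple of the identity, we make $\mathsf C$ positive definite.

Let $\lambda(s)$ be the piecewise affine function with $\lambda(s_n)=\lambda_n$, and let $\mathsf k_s$ be the density of $\mathcal N(0,\mathsf C/\lambda(s))$. For $s=s_n+t$ with $0\le t<h_n$, define

$$
Y(s)=Y_n+t\big(v_n(Y_n)+r_{n+1}\big)+\sqrt t\,\Delta_{n+1},\qquad p(s,y)=\mathbb E\big[\mathbf 1_{A_n}\mathsf k_s(y-Y(s))\big].
$$

The jump of $p$ at $s_{n+1}$ has $L^2$ norm at most $\|\mathsf k_{s_{n+1}}\|_2\,\mathbb P(A_n\setminus A_{n+1})$, which is negligible. The second moment of $p$ is bounded by Lem. 4.3.

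**Proposition 4.5.** *Between its jumps, $p$ solves (4.1), with $G$ given by (4.3), up to a source $\operatorname{div}e$ such that*

$$
\|e(s)\|_2\le o(1)\,\big(1+\|p(s)\|_{H^1}\big)\qquad(s\to\infty).
$$

*Proof.* In this proof, all expectations are restricted to $A_n$. Put $w=y-Y(s)$. Differentiation gives $\partial_sp=-\operatorname{div}(j_1+j_2+j_3)$, where

$$
j_1=\mathbb E\big[(v_n(Y_n)+r_{n+1})\mathsf k_s(w)\big],\qquad j_2=\frac1{2\sqrt t}\mathbb E\big[\Delta_{n+1}\mathsf k_s(w)\big],\qquad j_3=\frac{\dot\lambda}{2\lambda^2}\mathsf C\nabla p .
$$

Write $\approx$ for equality up to a term $\prec\delta_n(p+|\nabla p|)$ and a term of negligible $L^2$ norm. Since $\dot\lambda/\lambda$ is bounded, $j_3\approx0$.

*Kernel bounds.* We have $Y(s)-Y_n\prec\sqrt{h_n}$. Let $w'\prec\sqrt{h_n}$ and $i\le2$. If $|w|\le R_n\lambda_n^{-1/2}$, then

$$
y\prec1,\qquad w+w'\prec\lambda_n^{-1/2},\qquad\nabla^i\mathsf k_s(w+w')\prec\lambda_n^{i/2}\,\mathsf k_s(w). \tag{4.7}
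$$

Indeed, $\lambda_n|w||w'|\prec\sqrt{\lambda_nh_n}\prec\delta_n$, so the ratio $\mathsf k_s(w+w')/\mathsf k_s(w)$ is bounded.

If $|w|>R_n\lambda_n^{-1/2}$, the same derivatives are at most $C\lambda_n^{d+1}e^{-\lambda_n|w|^2/C}$. On this region, the bound has a negligible $L^2(dy)$ norm, even after multiplication by fixed powers of $n$ and $|y|$. By Minkowski's inequality, the same holds after taking expectations. So we may use (4.7) in every error term.

*The drift.* On the region $y\prec1$, we have $\nabla v_n\prec\lambda_n$ and $\nabla^2v_n\prec\lambda_n\varepsilon_n$. Replacing $v_n(Y_n)$ by $v_n(Y(s))$ costs $\prec\lambda_n\sqrt{h_n}=\varepsilon_n$. Replacing the latter by $v_n(y)-\nabla v_n(y)w$ costs $\prec\lambda_n\varepsilon_n|w|^2\prec\varepsilon_n$.

For a Gaussian kernel, $-w\,\mathsf k_s(w)=\lambda(s)^{-1}\mathsf C\nabla\mathsf k_s(w)$. Since $\lambda(s)^{-1}\nabla v_n(y)-J\prec\delta_n$, we obtain

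$$
j_1\approx v_np+J\mathsf C\nabla p .
$$

*The noise.* As $\Delta_{n+1}$ is conditionally centered, we may subtract $\mathsf k_s(y-Y_n-tv_n(Y_n))$ from $\mathsf k_s(w)$ in $j_2$. By Taylor's formula and (4.7), the difference equals

$$
-\sqrt t\,\langle\Delta_{n+1},\nabla\mathsf k_s(y-Y_n)\rangle
$$

up to an error $\prec\sqrt t\,\lambda_n\sqrt{h_n}\,\mathsf k_s(w)=\sqrt t\,\varepsilon_n\mathsf k_s(w)$. The error on the far region also carries the factor $\sqrt t$. Taking conditional expectations gives

$$
j_2\approx-\tfrac12\mathbb E\big[(S+\Theta_n(Y_n))\nabla\mathsf k_s(y-Y_n)\big].
$$

Replacing $\Theta_n(Y_n)$ by $\Theta_n(y)$ costs $\prec\delta_n|y-Y_n|\,|\nabla\mathsf k_s(y-Y_n)|\prec\delta_n\mathsf k_s(w)$. Replacing $\nabla\mathsf k_s(y-Y_n)$ by $\nabla\mathsf k_s(w)$ costs $\prec\varepsilon_n\mathsf k_s(w)$. Thus

$$
j_2\approx-\tfrac12(S+\Theta_n(y))\nabla p\approx-\tfrac12S\nabla p .
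$$

Finally, $\operatorname{div}((\frac12S-J\mathsf C)\nabla p)$ depends only on the symmetric part of the matrix $\frac12S-J\mathsf C$. By (4.6), this part is $D$. ∎

**(d) End of the proof.** Fix $T$, and let $q$ be the density solution on $[s_0,s_0+T]$ with $q(s_0)=p(s_0)$. By Lem. 4.1 and Prop. 4.5, we have $[p-q]\le o(1)(1+[q]+[p-q])$ as $s_0\to\infty$. Therefore

$$
[p-q]\le o(1)\,\big(1+\|p(s_0)\|_2\big). \tag{4.8}
$$

With $T=1$, this gives $\|p(s_0+1)\|_2\le C_0+1+\frac12\|p(s_0)\|_2$ for large $s_0$. Hence $p$ is bounded in $L^2$. Now (4.8) shows that $\|p(s_0+T)-q(s_0+T)\|_1\to0$ for each $T$.

Lem. 4.2 applies to $q-\|p(s_0)\|_1\,\mu$, with a constant $M$ independent of $s_0$ and $T$. Also, $\|p(s_0)\|_1\to\mathbb P(A_\infty)$. Letting $s_0\to\infty$ and then $T\to\infty$, we conclude that

$$
\|p(s)-\mathbb P(A_\infty)\mu_s\|_1\to0 .
$$

The covariance of $\mathsf k_s$ tends to zero, and $Y_n-y_n/\varepsilon_n\prec\delta_n$ on $A_n$. Consequently,

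$$
\mathbb E[\psi(y_n/\varepsilon_n)\mathbf 1_{A_\infty}]-\mathbb P(A_\infty)\,\mathbb E\psi(U_{s_n})\to0 .
$$

Letting $N\to\infty$ proves the theorem. ∎

### 4.3 Proof of Th. 2.4

By Th. 2.3, it suffices to study $\mu_s$. From now on, we omit the term $k=2$ in (4.3). If $Z\neq0$, let $\Lambda$ be its coefficient. By (2.3), as $t\to\infty$ we have $\Lambda(t)\to\infty$ and $\Lambda(t+s)/\Lambda(t)\to e^{\nu s}$ locally uniformly, for some $\nu\geq0$.

**(a) Convergence of the time averages.** Let $t_j\to\infty$. By Lem. 4.1, a subsequence of $\mu_{t_j+\cdot}$ converges weakly in $L^2_{\rm loc}(\mathbb R;H^1)$ to some $v$. For almost every $s$, the function $v(s)$ is a probability density, with uniformly bounded $L^2$ norm and moments.

If $Z\ne0$, divide the equation by $\Lambda(t_j)$ and pass to the limit in distributions. This gives $\{v,Z\}=0$. So in all cases $v(s)\in\mathcal V$.

The fast term vanishes against a compactly supported $\varphi\in\mathcal V$. For such $\varphi$, we obtain

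$$
\frac d{ds}\int v\varphi=-\int\big\langle D\nabla v+\tfrac c2yv-vX_{Z'},\nabla\varphi\big\rangle. \tag{4.9}
$$

Take two solutions of (4.9) on $\mathbb R$, with values in the probability densities of $\mathcal V$, and with bounded $L^2$ norms and second moments. Let $u$ be their difference, mollified in time. It is a smooth $\mathcal V$-valued solution of (4.9).

For $\chi$ and $\phi$ as in (4.2), the function $\chi\phi'(u)$ belongs to $\mathcal V$. Using it as a test function gives (4.2), because $\{Z',Z_2\}=0$. Lem. 4.2, applied on arbitrarily long intervals, shows that $u=0$.

Thus the solution is unique. In particular it equals its time translates, so it is a constant $\pi$, and $\pi$ is the unique density satisfying (2.5). It follows that $\tau^{-1}\int_t^{t+\tau}\mu_s\,ds$ converges weakly to $\pi$ as $t\to\infty$, for every $\tau>0$.

**(b) Convergence at each time.** It remains to prove that $\mu_{t_j+\tau_j}-\mu_{t_j}\to0$ weakly whenever $t_j\to\infty$ and $\tau_j\to0$. If $Z=0$, this follows directly from the equation. Otherwise, define a time change $\sigma_j$ by

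$$
\int_s^{\sigma_j(s)}\Lambda=\int_{t_j}^{t_j+\tau_j}\Lambda .
$$

For a fixed $T$, we have $\sigma_j(s)-s\to0$ and $\sigma_j'(s)=\Lambda(s)/\Lambda(\sigma_j(s))\to1$, uniformly on $[t_j-T,t_j]$.

The function $\tilde\mu_s=\mu_{\sigma_j(s)}$ has exactly the fast drift $\Lambda(s)X_Z$. So it solves the equation of $\mu$ up to a source $\operatorname{div}e$, with

$$
|e|\le o(1)\big(|\nabla\tilde\mu|+(1+|y|)^K\tilde\mu\big).
$$

The moment bounds and the inequalities of Hölder and Sobolev give $\|(1+|y|)^K\tilde\mu\|_2\le C(1+\|\tilde\mu\|_{H^1})$. Hence $\int\|e\|_2^2\,ds\to0$.

By Lem. 4.1-ii), $\tilde\mu$ is close to the density solution with the same value at $t_j-T$. By Lem. 4.2, that solution is close to $\mu$ at time $t_j$ if $T$ is large. Therefore $\|\mu_{t_j+\tau_j}-\mu_{t_j}\|_1\to0$.

**(c) Proof of (2.6).** The density $\pi$ satisfies (4.2) with a zero left-hand side. Take $\phi'(u)=\log(1+|u|/\tau)\operatorname{sign}(u)$ and remove the cutoff:

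$$
\int\frac{|\nabla\pi|_D^2}{\pi+\tau}=cd\int\big(\pi-\tau\log(1+\pi/\tau)\big).
$$

Letting $\tau\to0$ gives $\int\langle\nabla\pi,\Gamma\nabla\pi\rangle/\pi=2d$. Since $\int\langle y,\nabla\pi\rangle=-2d$,

$$
\int_{\{\pi>0\}}\big|\Gamma^{1/2}\nabla\pi/\pi+\Gamma^{-1/2}y\big|^2\,\pi=2\int Q\pi-2d .
$$

So $\int Q\pi\ge d$, with equality exactly when $\pi=g$. Finally, $\pi$ is rotation invariant as a limit of the $\mu_s$, and $\operatorname{av}(2c\langle z,\bar\Sigma^{-1}z\rangle)=Q$. ∎

## 5 Proofs for Section 3

### 5.1 Preliminaries

Set $\zeta_j=m_j+\mathrm iz_j$. The *harmonic* of a monomial $\zeta^{\beta'}\bar\zeta^{\beta''}$ is $\ell=\beta'-\beta''$. The number $|\ell|_1$ is at most the degree and has the same parity.

A *term of harmonic $\ell$* is such a monomial multiplied by a smooth function of $I$. Harmonics add under the bracket. If $u$ is a term of harmonic $\ell$ and $\varphi$ is a function of $I$, then

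$$
\{u,\varphi\}=-\mathrm i\,(\partial_\ell\varphi)\,u,\qquad\text{where }\partial_\ell=\sum_j\ell_j\omega_j\frac\partial{\partial I_j}. \tag{5.1}
$$

In particular, $\operatorname{av}$ keeps exactly the monomials whose harmonic is zero or a resonance.

For distinct frequencies, $\operatorname{av}(z_j^4)=\frac32I_j^2$, and $\operatorname{av}(z_i^2z_j^2)=I_iI_j$ when $i\ne j$. In that case, every quadratic form in $I$ is the average of a quartic form in $z$.

### 5.2 Proof of Th. 3.1

**Proof of i).** The density $g$ is a stationary solution of the equation of $\mu$. Lem. 4.1-ii) gives $\mu_s=g$ for all $s$, and Th. 2.3 concludes.

**Proof of ii).** Choose $\varphi\in\mathcal C_c^\infty$ such that $\int g\{\varphi,Z_k\}=\int g\varphi\{Q,Z_k\}>0$. Suppose that (CLT) holds. Then $\mu_{s_n}\to g$ weakly. Since $h_n\Lambda_j(s_n)\to0$, we also have $\mu_s\to g$. Now

$$
\frac d{ds}\int\varphi\mu_s=\int(L\varphi)\mu_s+\sum_{j=k}^K\Lambda_j(s)\int\{\varphi,Z_j\}\mu_s .
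$$

The first term tends to zero. Moreover, $\liminf\Lambda_k>0$ and $\Lambda_j=o(\Lambda_k)$ for $j>k$. So the derivative is eventually bounded below by a positive constant. This is impossible, because $\varphi$ is bounded.

**Proof of iii).** Here $Z_3=0$, and the Hamiltonian in (2.4) is $\Lambda_4(s)G^{\varepsilon_n}$, where

$$
G^\varepsilon=Z_4+\varepsilon Z_5+\dots+\varepsilon^{K-4}Z_K .
$$

We construct an approximate stationary solution close to $g$.

Let $\mathcal R$ be the finite set of resonances of order at most $K^2$. For $\ell\in\mathcal R$, consider the linear form $\nu_\ell(I)=\partial_\ell Z_4(I)$. By the hypotheses, the hyperplanes $\{\nu_\ell=0\}$ are distinct for non-proportional $\ell$, and $\partial_\ell$ is transverse to $\{\nu_\ell=0\}$.

Call $\varphi\in\mathcal C_c^\infty(\mathbb R^d)$ *adapted* if there is $\tau>0$ such that $\partial_\ell\varphi=0$ on $\{|\nu_\ell|\le\tau\}$ for every $\ell\in\mathcal R$. Let $\psi$ be a smooth even cutoff, equal to one near $0$ and supported in $[-1,1]$.

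*Step 1: approximation.* We claim that $g$ is a limit of adapted functions of $I$ for the norm $\|u\|_*=\|u\|_{H^1}+\||y|u\|_2$.

After a cutoff, $g$ is given by a function of $I$ in $\mathcal C_c^\infty(\mathbb R^d)$. The image of $dy$ is $(2\pi)^d\,dI$ on $\mathbb R_+^d$. So it suffices to approximate this function in $H^1(\mathbb R^d)$, with uniformly bounded supports.

Subspaces of codimension two have zero $H^1$ capacity. We may thus assume that the function vanishes near the pairwise intersections of the hyperplanes. Near one hyperplane, use linear coordinates $(t,I')$ with $t=\nu_\ell$ and $\partial_\ell$ proportional to $\partial_t$. Replace the argument $t$ by $t(1-\psi(t/\tau'))$. For small $\tau'$, these modifications occur in disjoint regions and produce an adapted function. They keep the gradient bounded and affect a set of measure $O(\tau')$. This proves the claim.

*Step 2: correction.* Fix an adapted $\varphi$ and its $\tau$. We transform $G^\varepsilon$ as a formal series in $\varepsilon$. For $j=1,\dots,K-4$ in turn, write the current coefficient of $\varepsilon^j$ as $\sum_\ell u_\ell$, according to the harmonics. Apply the bracket-preserving map $\exp(\varepsilon^j\{\cdot,\chi_j\})$, where

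$$
\chi_j=\mathrm i\sum_{\ell\ne0}\frac{1-\psi(\nu_\ell/\tau)}{\nu_\ell}\,u_\ell .
$$

This function is real and smooth. By (5.1), the map replaces each $u_\ell$ with $\ell\ne0$ by $\psi(\nu_\ell/\tau)u_\ell$. By induction, the nonzero harmonics in the coefficient of $\varepsilon^j$ are resonances of order at most $jK$, so they belong to $\mathcal R$.

By (5.1) again, $\varphi$ commutes with the resulting series up to the order $K-4$. Apply the inverse maps to $\varphi$ and truncate at this order. We obtain a polynomial $\varphi^\varepsilon=\varphi+O(\varepsilon)$ in $\varepsilon$, with coefficients in $\mathcal C_c^\infty(\mathbb R^{2d})$, such that

$$
\|\{\varphi^\varepsilon,G^\varepsilon\}\|_2=O(\varepsilon^{K-3}).
$$

*Step 3: comparison.* Let $q$ be the density solution started from $g$ at time $s_0$. Set $u=q-\varphi^{\varepsilon_n}$ on $[s_n,s_{n+1})$. The jumps of $u$ after $s_0$ have total size $o(1)$ as $s_0\to\infty$. Its source is

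$$
L^*(\varphi^{\varepsilon_n}-g)-\Lambda_4\{\varphi^{\varepsilon_n},G^{\varepsilon_n}\}.
$$

Since $\Lambda_4\varepsilon_n^{K-3}=\Lambda_{K+1}\to0$, Lem. 4.1-ii) gives

$$
\limsup_{s_0\to\infty}\|q(s_0+T)-g\|_2\le C_T\|\varphi-g\|_* .
$$

By Step 1, the left-hand side is zero for every $T$. Lem. 4.2, applied to $q-\mu$, now shows that $\mu_s\to g$ in $L^1$. ∎

### 5.3 Proof of Th. 3.2

**Proof of i).** If $K=2$, the condition of Th. 3.1-i) is empty. If $K=3$, then $Z_3=0$. If $K\ge4$, there is no resonance of order $2$, since its double would have order $4$. Then $Z_3,\dots,Z_K$ are functions of $I$, so they commute with $Q$. In each case, Th. 3.1-i) applies.

**Proof of ii).**

*Choice of the resonance.* We choose a set $\mathcal S$ of modes and a resonance $\ell$ with support $\mathcal S$.

- Case A: $K\ge4$ and two frequencies coincide. Let $\mathcal S$ consist of these two modes, and let $\ell=(1,-1)$.
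- Case B: otherwise. Some resonance of order between $3$ and $K$ involves only distinct frequencies. (For $K=3$, a relation $\omega_i+\omega_j=\omega_k$ with $\omega_i=\omega_j$ can be replaced by $2\omega_i=\omega_k$.) Let $\mathcal S$ be a minimal support of such a resonance. Among the resonances with support $\mathcal S$, coprime entries and order at most $K$, let $\ell$ have the largest order.

In both cases,

$$
\sum_{j\in\mathcal S'}\ell_j\omega_j\ne0\qquad\text{for every nonempty }\mathcal S'\subsetneq\mathcal S. \tag{5.2}
$$

We give the modes outside $\mathcal S$ a quadratic objective and independent noises, so that they decouple. We may then assume that $\mathcal S=\{1,\dots,d\}$ and that $|\ell_1|$ is maximal.

*The problem.* Choose an integer $i\geq0$ such that

$$
\beta=(|\ell_1|+2i,|\ell_2|,\dots,|\ell_d|)\qquad\text{has degree }k=|\beta|_1\in\{K-1,K\}.
$$

Then $k\ge3$, and $i\ge1$ in Case A. With $\chi\in\mathcal C_c^\infty$ equal to one near $0$, set

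$$
F=\tfrac12|z|^2+\chi(z)\big(\delta z^\beta+\delta^2P(z)\big).
$$

We have $Z_k=\delta\operatorname{av}(z^\beta)$. By the binomial formula, this polynomial contains a nonzero monomial of harmonic $\ell$.

If $2k-2>K$, take $P=0$. Then $Z_k$ is the only nonzero polynomial among $Z_3,\dots,Z_K$.

The only other possibility is $(k,K)=(3,4)$, in Case B. There is then no resonance of order $2$, and none of order $4$ by the choice of $\ell$. The contribution of $F_3$ to $Z_4$ is thus $\delta^2$ times a quadratic form in $I$. We cancel it with a quartic form $P$, so that again only $Z_k$ is nonzero.

Let $f(x,\xi)=F(x)+\langle\xi,x\rangle$, where the coordinates of $\xi$ are independent and uniform on $\{\pm\sqrt{2c\theta_j}\}$. For small $\delta>0$, the function $F$ is strongly convex, and $y_n\to0$ almost surely by Lem. 4.3. Th. 2.4 gives a limit law $\pi$.

We show that $\pi$ is not Gaussian for almost every $\theta\in(0,\infty)^d$. The assertion on $x_n$ then follows from (2.6).

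*Consequences of Gaussianity.* Suppose that $\pi$ is Gaussian. By rotation invariance, $\pi\propto e^{-Q'}$ for a positive definite quadratic form $Q'$ with $\{Q',Z_2\}=0$. We claim that

$$
\{Q',Z_k\}=0,\qquad\text{and}\qquad\int\varphi\,L^*\pi=0\quad\text{whenever }\{\varphi,Z_k\}=0, \tag{5.3}
$$

for $\varphi$ smooth and of polynomial growth.

If $k<\kappa$, this follows from $\pi\in\mathcal V$ and (2.5), using radial cutoffs. If $k=\kappa$, then (2.5) reads $L^*\pi/\pi=-\{Q',Z'\}$. The left-hand side has degree at most $2$, and the right-hand side is homogeneous of degree $k\ge3$. So both vanish, and (5.3) holds again.

Next, $Q'=\sum_jI_j/t_j$ for some $t_j>0$. In Case B, this holds because the frequencies are distinct. In Case A, $Q'$ is a Hermitian form, and its flow is unitary on $\mathbb C^2$. This flow preserves $Z_k$, which is a multiple of $|\zeta_1|^{2i}\operatorname{Re}(\zeta_1\bar\zeta_2)$. It therefore preserves the critical set $\{\zeta_1=0\}$ of $Z_k$, so $Q'$ is diagonal.

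Under $\pi$, the $I_j$ are thus independent exponential variables with means $t_j$, independent of the angles. A direct computation gives

$$
L^*\pi=c\sum_j\Big(\frac{\theta_j}{t_j}-1\Big)\Big(\frac{I_j}{t_j}-1\Big)\pi . \tag{5.4}
$$

*The $t_j$ are equal.* Take $\varphi=e^{-\tau Z_2}$ in (5.3). By (5.4),

$$
\sum_j\frac{\theta_j-t_j}{1+\tau t_j}=0\qquad\text{for all }\tau>0 .
$$

Partition the indices according to the value of $t_j$. The last identity shows that, on each class, $t_j$ is the mean of the $\theta_j$ over that class.

On the other hand, the first part of (5.3) and (5.1) give $\sum_j\ell_j\omega_j/t_j=0$. For a partition with at least two classes, (5.2) makes this a nontrivial rational equation in $\theta$. There are finitely many partitions. Hence, outside a null set of $\theta$, all the $t_j$ equal the overall mean $\bar\theta$.

*Conclusion.* Suppose first that the $\beta_j$ are not all equal. The function $\varphi=Z_k^2$ is $\prod_jI_j^{\beta_j}$ times a function of the angles. Then (5.3) and (5.4) give

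$$
\sum_j\beta_j(\theta_j-\bar\theta)=0,
$$

which fails for almost every $\theta$.

Suppose now that the $\beta_j$ are all equal. Then $i=0$ and all $|\ell_j|$ equal $1$, so $d=k\ge3$. By (5.2), the only harmonics of $Z_k$ are $\pm\ell$. We may thus take $\varphi=\sum_jv_jI_j$ for any $v$ orthogonal to $\omega\odot\ell$. This gives $\sum_jv_j(\theta_j-\bar\theta)=0$. So $\theta$ lies in the plane spanned by $(1,\dots,1)$ and $\omega\odot\ell$, which is a null set because $d\geq 3$. This proves ii).

**Proof of iii).** Suppose that there is a resonance with $3\le|\ell|_1\le\min(K,4)$, and take one of the smallest such order $k$. If $k=4$, then $Z_3=0$ for every $F$.

The coefficients of $\{Q,Z_k\}$ are rational functions of $(F_3,F_4,\Sigma)$. They do not all vanish identically. To see this, take $\prod_jz_j^{|\ell_j|}$ as the only non-quadratic term, and a diagonal $\Sigma$ with $\sum_j\ell_j\omega_j/\theta_j\ne0$. Hence $\{Q,Z_k\}\ne0$ outside a null set, and Th. 3.1-ii) shows that (CLT) fails.

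Suppose now that there is no such resonance. If $K\le4$, part i) applies. If $K\ge5$, there is no resonance of order at most $4$. For each $F_3$, the map $F_4\mapsto Z_4$ is affine and onto the quadratic forms in $I$. The hypotheses of Th. 3.1-iii) exclude only countably many null sets of such forms. So (CLT) holds for almost every $(F_3,F_4)$. ∎

## References

[1] V. I. Arnold, V. V. Kozlov and A. I. Neishtadt. *Mathematical Aspects of Classical and Celestial Mechanics*, 3rd ed. Springer, 2006.

[2] A. Barakat and P. Bianchi. Convergence and dynamical behavior of the ADAM algorithm for nonconvex stochastic optimization. *SIAM J. Optim.* 31, 2021.

[3] A. Barakat, P. Bianchi, W. Hachem and S. Schechtman. Stochastic optimization with momentum: convergence, fluctuations, and traps avoidance. *Electron. J. Stat.* 15, 2021. arXiv:2012.04002.

[4] H. Berestycki, F. Hamel and N. Nadirashvili. Elliptic eigenvalue problems with large drift and applications to nonlinear propagation phenomena. *Comm. Math. Phys.* 253, 2005.

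[5] P. Constantin, A. Kiselev, L. Ryzhik and A. Zlatoš. Diffusion and mixing in fluid flow. *Ann. of Math.* 168, 2008.

[6] R. J. DiPerna and P.-L. Lions. Ordinary differential equations, transport theory and Sobolev spaces. *Invent. Math.* 98, 1989.

[7] V. Fabian. On asymptotic normality in stochastic approximation. *Ann. Math. Statist.* 39, 1968.

[8] M. I. Freidlin and A. D. Wentzell. *Random Perturbations of Dynamical Systems*, 3rd ed. Springer, 2012.

[9] S. Gadat, F. Panloup and S. Saadane. Stochastic heavy ball. *Electron. J. Stat.* 12, 2018.

[10] G. Huang and S. Kuksin. Averaging and mixing for stochastic perturbations of linear conservative systems. *Russian Math. Surveys* 78, 2023.

[11] S. Kuksin and A. Maiocchi. Resonant averaging for small-amplitude solutions of stochastic nonlinear Schrödinger equations. *Proc. Roy. Soc. Edinburgh Sect. A* 148, 2018.

[12] T. Li, T. Xiao and G. Yang. Revisiting the central limit theorems for the SGD-type methods. arXiv:2207.11755.

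[13] J. Nash. Continuity of solutions of parabolic and elliptic equations. *Amer. J. Math.* 80, 1958.

[14] M. Pelletier. Weak convergence rates for stochastic approximation with application to multiple targets and simulated annealing. *Ann. Appl. Probab.* 8, 1998.

[15] Y. Wang. Asymptotic analysis via stochastic differential equations of gradient descent algorithms in statistical and computational paradigms. arXiv:1711.09514.

[16] W. B. Wu. Geometric moment contraction for stochastic Nesterov acceleration. arXiv:2609.31303.
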